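# EXACT MINIMAX DENSITY ESTIMATION WITH COMBINED INVERSE AND RECIPROCAL INVERSE GAUSSIAN KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the smallest asymptotic worst-case mean integrated squared error (MISE) available to any estimator under the integrability conditions attached to inverse Gaussian (IG) and reciprocal inverse Gaussian (RIG) kernels. Both constants are obtained in closed form. We also construct a data-driven combination of IG or RIG kernel estimators, corrected to be a probability density. It attains the exact minimax constant over weighted Sobolev classes with a moment bound and a uniform bound. It does so simultaneously for all integer orders of smoothness and for a family of weights containing every positive power. On the class $\int(xf'')^2\le L$, its worst-case MISE is asymptotically at most .703 times that of the RIG estimator with any deterministic vanishing bandwidth. On the IG classes with densities bounded by $n^\gamma$, exact adaptation is possible for $0<\gamma<1/5$ and impossible for $\gamma>1/5$.

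**Key words:** Asymmetric kernel, Inverse Gaussian kernel, Reciprocal inverse Gaussian kernel, Pinsker constant, Adaptation, Density estimation.

**JEL Classification:** C13, C14. **MSC 2020:** 62G07, 62G20, 62C20.

## 1 Introduction

This paper studies how accurately a density $f$ on $[0,\infty)$ can be estimated from $n$ observations. Following the gamma kernel of CHEN (2000), SCAILLET (2004) proposed the inverse Gaussian (IG) and reciprocal inverse Gaussian (RIG) kernels. His expression for their optimal mean integrated squared error (MISE) is

$$\frac54\Big(\frac1{2\sqrt\pi}\Big)^{4/5}\Big(\int_0^\infty\frac fw\Big)^{4/5}\Big(\int_0^\infty (w^2f'')^2\Big)^{1/5}n^{-4/5},\tag{1}$$

with $w(x)=x^{3/2}$ for the IG kernel and $w(x)=x^{1/2}$ for the RIG kernel. The optimality derived from (1) concerns the rate, and the competitors are non-negative kernel estimators. The bandwidth depends on $f$, and the choice between the two weights is left open.

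IGARASHI and KAKIZAWA (2014) have since reformulated both estimators. HIRUKAWA and SAKUDO (2014) and IGARASHI and KAKIZAWA (2020) obtain faster rates by bias correction when $f$ has more derivatives. BERTIN and KLUTCHNIKOFF (2011) and OUIMET (2026) study minimax rates for beta and gamma kernels, with compactly supported densities. Exact constants go back to PINSKER (1980). For densities they are known on Fourier ellipsoids and unweighted Sobolev classes: see EFROIMOVICH and PINSKER (1982), GOLUBEV (1992), SCHIPPER (1996), and RIGOLLET and TSYBAKOV (2007). Those results do not cover the weights in (1), which vanish at the origin and are unbounded at infinity.

Here we obtain the optimal constant, among all estimators, on classes defined by the two integrals in (1). The numerical factor .4542 is replaced by Pinsker's .3992. There is also a second gain, because a density has to spend part of its allowed roughness in order to reach a given value of $\int f/w$. We compute this part exactly for both weights. On uniformly bounded classes, one estimator attains the optimal constant without knowing the radii, the integer order of smoothness or the weight, provided the weight is regular in the sense of Section 2. Its MISE is moreover $o(n^{-4/5})$ at every density that is twice continuously differentiable on $[0,\infty)$ and makes (1) finite.

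Section 2 defines the estimator and gives the general results. Section 3 treats the IG and RIG classes and identifies the limit of adaptation. Section 4 concludes. All proofs are in the appendix.

## 2 Combined IG and RIG kernel estimators

The observations $X_1,\dots,X_n$, $n\ge3$, are independent with density $f$. For $0<\tau\le1/2$ and $v>0$, let $K_\tau(v)$ denote, throughout the paper, one of

$$\frac1{\sqrt{2\pi\tau v^3}}\exp\Big(-\frac{(v-1)^2}{2\tau v}\Big),\qquad \frac1{\sqrt{2\pi\tau v}}\exp\Big(-\frac{(v-1+\tau)^2}{2\tau v}\Big).$$

All results hold for either choice. Put $\ell=\lceil\log n\rceil$, $m=n-\lceil n/\ell\rceil$, and

$$g_\tau(x)=\frac1{mx}\sum_{i=1}^mK_\tau(X_i/x).$$

This is Scaillet's IG estimator with bandwidth $b=\tau/x$, or his RIG estimator with $b=\tau x$, computed from the first $m$ observations.

Let $E_n$ be the linear span of the functions

$$g_\tau(x)\,1\{k\le\ell\log x<k+1\},\qquad \tau=ie^{-j/\ell}\le 1/2,$$

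for integers $-\ell^3\le k<\ell^3$, $1\le i\le\ell$ and $1\le j\le\ell^4$. Take an orthonormal basis $(e_r)$ of $E_n$ in $L^2(0,\infty)$. The remaining observations supply the coefficients:

$$\bar f=\sum_r\Big(\frac1{n-m}\sum_{i=m+1}^ne_r(X_i)\Big)e_r.$$

Let $\hat c\ge0$ be the smallest number with $\int(\bar f-\hat c)_+\le1$. The combined estimator is the probability density

$$\hat f=(\bar f-\hat c)_++\Big(1-\int(\bar f-\hat c)_+\Big)n^{-2}1_{[0,n^2]}.$$

The idea of combining bandwidths appears in SCHUCANY and SOMMERS (1977). The second step is the linear aggregation of RIGOLLET and TSYBAKOV (2007). The last is a correction of the kind studied by GLAD, HJORT and USHAKOV (2003).

We call a weight $w:(0,\infty)\to(0,\infty)$ *regular* if $t\mapsto\log w(e^t)$ is uniformly continuous on $\mathbb R$, and $w(x)\ge x^\nu$ for some $\nu>0$ and all large $x$. Every positive power is regular. For an integer $\beta\ge1$, consider densities with $f^{(\beta-1)}$ locally absolutely continuous on $(0,\infty)$, and define

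$$V(f)=\int_0^\infty\frac fw,\qquad B(f)=\int_0^\infty\big(w^\beta f^{(\beta)}\big)^2,$$

$$\mathcal F(A,L,M)=\{f:\ V(f)\le A,\ B(f)\le L,\ \sup f\le M\}.$$

Write $MISE(\hat f,f)=E\int_0^\infty(\hat f-f)^2$. Its supremum over a class $\mathcal F$ is $R_n(\hat f,\mathcal F)$, and $R_n(\mathcal F)$ is the infimum of this supremum over all estimators. Finally put

$$\alpha=\frac{2\beta}{2\beta+1},\qquad P_\beta=(2\beta+1)^{1-\alpha}\Big(\frac\beta{\pi(\beta+1)}\Big)^\alpha.$$

The first proposition involves a slightly smoothed version of $f$. Let $f^*$ be the density of $X_1e^U$, where $U$ is independent of $X_1$ and has the symmetric triangular density $\rho$ on $[-1/\ell,1/\ell]$.

**Proposition 1 (Risk bound)**

*Let $w$ be regular, $\beta\ge1$ an integer, $A,L<\infty$ and $0<\gamma<1/(2\beta+1)$. Uniformly over $f\in\mathcal F(A,L,n^\gamma)$,*

$$n^\alpha MISE(\hat f,f)\le P_\beta V(f)^\alpha\big(B(f)-B(f^*)\big)_+^{1-\alpha}+o(1).$$

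*For each fixed bounded density with $V(f),B(f)<\infty$, we have $MISE(\hat f,f)=o(n^{-\alpha})$.*

A density that is twice continuously differentiable on $[0,\infty)$ and makes (1) finite is bounded, by (A.7) below. At such a density the MISE of $\hat f$ is therefore of smaller order than (1). Gains at fixed densities need not be uniform (BROWN, LOW and ZHAO (1997)). The next result gives the exact uniform performance.

**Proposition 2 (Minimax constant)**

*Let $w$ be regular, $\beta\ge1$ an integer and $A,L,M<\infty$. Suppose that some density satisfies the three constraints of $\mathcal F=\mathcal F(A,L,M)$ strictly. Then*

$$\lim_{n\to\infty}n^\alpha R_n(\mathcal F)=\lim_{n\to\infty}n^\alpha R_n(\hat f,\mathcal F)=P_\beta\sup_{f\in\mathcal F}V(f)^\alpha\big(L-B(f)\big)^{1-\alpha}.$$

None of $w,\beta,A,L,M$ enters the definition of $\hat f$. In particular there is no need to decide between the IG and RIG weights.

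The supremum has a simple reading. A least favourable density consists of a smooth part, which fixes the noise level, and of small rapid oscillations. Only the roughness left over by the smooth part is available for the oscillations.

## 3 Efficiency results

In this section $\beta=2$, and we evaluate the constant for the two weights in (1). The extremal densities are rescalings of

$$f_R(x)=5(1-\sqrt x)_+^3(1+3\sqrt x),\qquad f_I(x)=x^{-2}f_R(1/x).$$

Like the two kernels, they are the densities of reciprocal random variables.

**Proposition 3 (RIG and IG classes)**

*i) Let $w(x)=x^{1/2}$. Every density satisfies $B(f)\ge30(V(f)/4)^6$, with equality for $f_R$ and its rescalings. For $L>0$ and $\mathcal F=\{f:\int(xf'')^2\le L\}$,*

$$\lim n^{4/5}R_n(\mathcal F)=\lim n^{4/5}R_n(\hat f,\mathcal F)=P_2\,4^{4/5}\Big(\frac L{75}\Big)^{2/15}\Big(\frac{3L}5\Big)^{1/5}.$$

*For Scaillet's estimator with any deterministic bandwidth $b\to0$,*

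$$\liminf n^{4/5}R_n(\hat f_{RIG},\mathcal F)\ge\frac54\Big(\frac2{\sqrt\pi}\Big)^{4/5}30^{-2/15}L^{1/3}.$$

*ii) Let $w(x)=x^{3/2}$ and $L_0(A)=45(21A/2)^{-2/3}$. Every density with $V(f)<\infty$ satisfies $B(f)\ge L_0(V(f))$, with equality for $f_I$ and its rescalings. For $A>0$, $L>L_0(A)$ and $0<\gamma<1/5$, each of*

$$R_n(\mathcal F(A,L,\infty)),\qquad R_n(\mathcal F(A,L,n^\gamma)),\qquad R_n(\hat f,\mathcal F(A,L,n^\gamma))$$

*is asymptotically equivalent to $P_2A^{4/5}(L-L_0(A))^{1/5}n^{-4/5}$.*

**Table 1: Multipliers of $n^{-4/5}$**

| Class | Formula (1) at the largest allowed $V$ and $B$ | Minimax value |
|---|---|---|
| RIG | $.8748\,L^{1/3}$ | $.6144\,L^{1/3}$ |
| IG | $.4542\,A^{4/5}L^{1/5}$ | $.3992\,A^{4/5}(L-L_0(A))^{1/5}$ |

The ratio in the first row is .7023. In terms of sample size, the worst-case efficiency of the RIG estimator is thus at most about .643. Scaillet's comparison with the Epanechnikov kernel gives .951. Part i) imposes no boundary condition and allows $f(0)>0$.

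In the second row, formula (1) is only formal. As $x\to\infty$, the IG kernel with fixed $b$ tends to $(2\pi bu^3)^{-1/2}e^{-1/(2bu)}>0$. The original IG estimator therefore has infinite integrated squared error on the half-line.

In part ii), the bound $n^\gamma$ has no effect on the minimax constant and serves only for adaptation. Its exponent cannot be raised beyond $1/5$.

**Proposition 4 (Limit of adaptation)**

*Let $w(x)=x^{3/2}$ and $\gamma>1/5$. Suppose that one sequence of estimators $\check f$ satisfies*

$$\limsup n^{4/5}R_n(\check f,\mathcal F(A,L,n^\gamma))\le C_0A^{4/5}L^{1/5}$$

*for all $A>0$ and $L>L_0(A)$. Then*

$$C_0\ge\frac{5\cdot2^{4/5}}{e^2\,35^{1/5}}\cdot\frac{350}{429}>.472.$$

For $\gamma>1/5$, no estimator attains the minimax constant on all these classes at once, or even the constant in (1). The obstruction comes from narrow peaks near the origin that contain about two observations.

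## 4 Concluding remarks

We have replaced the rate optimality of IG and RIG kernels by exact optimality among all estimators. Combining several bandwidths locally is enough to reach the bound, and the final estimate is non-negative with unit mass. The results are asymptotic and concern the MISE. The grids defining $E_n$ were chosen to simplify the proofs, and we make no claim about finite sample performance. Adaptation in the borderline case $\gamma=1/5$ is not settled here.

## APPENDIX

Put $\delta=1/\ell$. We write $\|\cdot\|$ for the $L^2$ norm and $H^\wedge(\omega)=\int e^{\mathrm i\omega y}H(y)dy$. Positive constants $c,C$ may change from line to line.

A function is *Gaussian-tailed* if it is continuous, apart from a possible jump at zero, and is bounded in absolute value by $Ce^{-cy^2}$. The symbol $o_G(1)$ denotes a term bounded by $\epsilon_ne^{-cy^2}$ with $\epsilon_n\to0$, uniformly in all other variables.

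### Proof of Proposition 1

Fix $\epsilon,\xi>0$ and put $h=\xi n^{-1/(2\beta+1)}$. All remainders are uniform over $V(f)\le A$, $B(f)\le L$. The bound on $\sup f$ is used only in step 6.

**1) Choice of a combination**

Let

$$Q=\frac1{2\pi}\int(1-|\omega|^\beta)_+^2d\omega=\frac{2\beta^2}{\pi(\beta+1)(2\beta+1)}.$$

Choose an even continuous function $p$, equal to one near zero and to zero outside $[-1,1]$, such that $(1-|\omega|^\beta)_+\le p\le1$ and $(2\pi)^{-1}\int p^2<Q+\epsilon$. With $z=e^{-\omega^2/2}$, the function

$$r_0(z)=z^{-1}\big\{(1-p(\omega))(1-z)^{-\beta-1}-1\big\}$$

extends continuously to $[0,1]$. Take a polynomial $r$ uniformly close to $r_0$, and define $\lambda_1,\dots,\lambda_I$ by

$$\sum_{i=1}^I\lambda_iz^i=1-(1-z)^{\beta+1}(1+zr(z)).$$

Expansion at $z=1$ gives

$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_ii^j=0\quad(1\le j\le\beta).\tag{A.1}$$

Let $\Psi(y)=\sum_i\lambda_ii^{-1/2}\varphi(y/\sqrt i)$, where $\varphi$ is the standard normal density. Then $\Psi^\wedge=\sum\lambda_iz^i$, and

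$$|\Psi^\wedge-p|\le z(1-z)^{\beta+1}\sup|r-r_0|.$$

Since $(1-z)^{\beta+1}\le\min(1,|\omega|^\beta)$, we can choose $r$ so that

$$|1-\Psi^\wedge(\omega)|\le(1+\epsilon)|\omega|^\beta,\qquad\int\Psi^2\le Q+\epsilon.\tag{A.2}$$

We also have $1-\Psi^\wedge(\omega)=O(\omega^{2\beta+2})$ at zero.

**2) Convolution with a slowly varying scale**

Suppose that $s=s_n:\mathbb R\to(0,\delta^2]$ is measurable, and that $s(t)/s(u)\to1$ uniformly over $|t-u|\le\delta$. For Gaussian-tailed $H$, put

$$T_HF(t)=\int H(y)F(t+s(t)y)dy.$$

We claim that

$$\|T_H\|_{L^1\to L^1}\le\int|H|+o(1),\qquad\|T_H\|_{L^2\to L^2}\le\sup|H^\wedge|+o(1).\tag{A.3}$$

The operator has kernel $s(t)^{-1}H((u-t)/s(t))$. For $|u-t|>\delta^{3/2}$ and large $n$, this is bounded by $C\delta^{-2}e^{-c(u-t)^2/\delta^4}$. The integral of this bound over that range tends to zero. By Young's inequality we may therefore truncate the kernel to $|u-t|\le\delta^{3/2}$. Call the truncated operator $T'$.

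Observe that $\kappa H(\kappa y)=H(y)+o_G(1)$ when $\kappa\to1$. For fixed $u$, the truncated kernel is thus $s(u)^{-1}(H+o_G(1))((u-t)/s(u))$. Integrating its absolute value over $t$ proves the first bound.

For $t\in[t_0,t_0+\delta]$, the same representation holds with $s(t_0)$ in place of $s(u)$. Plancherel's identity and Young's inequality give

$$\int_{t_0}^{t_0+\delta}(T'F)^2\le(\sup|H^\wedge|+o(1))^2\int_{t_0-\delta^{3/2}}^{t_0+\delta+\delta^{3/2}}F^2.$$

Integration over $t_0$ and division by $\delta$ prove the second bound.

By domination and (A.3), adding an $o_G(1)$ term to $H$ changes $T_H$ by $o(1)$ in both norms, even if the term depends on $t$. Further, if $\int H=0$, then $H_1(y)=\int_{-\infty}^yH$ is Gaussian-tailed and $T_HG=-sT_{H_1}G'$. Hence

$$\|T_HG\|\le C\delta^2\|G'\|.\tag{A.4}$$

**3) A comparison estimator**

Put $s_0(t)=\min\{hw(e^t)e^{-t},\delta^2\}$. On $[k\delta,(k+1)\delta)$, $k\in\mathbb Z$, let $s(t)^2$ be the largest number $e^{-j\delta}$, $j\ge1$, not exceeding $s_0(k\delta)^2$. Regularity of $w$ gives $s/s_0\to1$ uniformly, and step 2 applies. Writing $x=e^t$ and $s=s(t)$, define

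$$\tilde f(x)=\sum_{i=1}^I\lambda_ig_{is^2}(x),\qquad x>0.$$

For $j\ge1$, the moments $\int v^jK_\tau(v)dv$ in the IG and RIG cases are respectively

$$\sum_{i=0}^{j-1}\frac{(j-1+i)!}{i!(j-1-i)!}\Big(\frac\tau2\Big)^i,\qquad\sum_{i=0}^j\frac{(j+i)!}{i!(j-i)!}\Big(\frac\tau2\Big)^i(1-\tau)^{j-i}.$$

The first is the usual IG moment formula. The second follows from it, since the RIG kernel is the size-biased version of $IG(1-\tau,(1-\tau)^2/\tau)$. Both are polynomials in $\tau$ of degree at most $j$ with constant term one. By (A.1), $\sum\lambda_iK_{is^2}$ has mass one and annihilates $(v-1)^j$ for $1\le j\le\beta$.

With $\sigma=\sqrt\tau$, the function $\sqrt{2\pi}\,\sigma e^{\sigma y}K_\tau(e^{\sigma y})$ equals respectively

$$\exp\Big(-\frac{\sigma y}2-\frac{\cosh(\sigma y)-1}{\tau}\Big),\qquad\exp\Big(\frac{\sigma y}2-\frac{1-\tau}\tau\big\{\cosh(\sigma y-\log(1-\tau))-1\big\}\Big).$$

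Both tend locally uniformly to $e^{-y^2/2}$ as $\tau\to0$. Both are bounded by $Ce^{-cy^2}$, because $\cosh u-1\ge u^2/2$. Therefore

$$\Psi_s(y):=se^{sy}\sum_i\lambda_iK_{is^2}(e^{sy})=\Psi(y)+o_G(1).$$

Fixed powers of $e^{sy}$ and of $w(xe^{sy})/w(x)$ are bounded by $Ce^{C|y|}$. They tend to one locally uniformly in $y$, uniformly in $x$. Multiplication by such factors therefore preserves expansions of the form $H+o_G(1)$ with $H$ Gaussian-tailed.

**4) Bias**

We have $E\tilde f(x)=\int\Psi_s(z)f(xe^{sz})dz$. Taylor's formula with integral remainder, together with the vanishing moments, gives

$$E\tilde f(x)-f(x)=(xs)^\beta\int q_s(y)f^{(\beta)}(xe^{sy})dy,$$

$$q_s(y)=\frac{e^{sy}}{(\beta-1)!}\int_y^{\pm\infty}\Big(\frac{e^{sz}-e^{sy}}s\Big)^{\beta-1}\Psi_s(z)dz,$$

where the sign is that of $y$. The quotient in parentheses is at most $|z|e^{|z|}$ in absolute value. With $B(f)<\infty$, this justifies the interchange of integrals. It also shows that $q_s=q+o_G(1)$, where

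$$q(y)=\frac1{(\beta-1)!}\int_y^{\pm\infty}(z-y)^{\beta-1}\Psi(z)dz$$

is Gaussian-tailed. Taylor's formula for $e^{\mathrm i\omega z}$ gives $\Psi^\wedge(\omega)-1=(\mathrm i\omega)^\beta q^\wedge(\omega)$. By step 1, $|q^\wedge|\le1+\epsilon$ and $\int q=0$.

Put $F(t)=e^{t/2}w(e^t)^\beta f^{(\beta)}(e^t)$, so that $\|F\|^2=B(f)$. Then

$$e^{t/2}(E\tilde f-f)(e^t)=\Big(\frac{xs}{w(x)}\Big)^\beta\int(q(y)+o_G(1))F(t+sy)dy,$$

and $xs/w(x)\le(1+o(1))h$. Apply (A.3) to $F-\rho*F$. Apply (A.4) to $\rho*F$, whose derivative has norm at most $2\sqrt L/\delta$. We obtain

$$\|E\tilde f-f\|\le h^\beta\{(1+\epsilon)\|F-\rho*F\|+o(1)\}.$$

Since $0\le\rho^\wedge\le1$, we have $\|F-\rho*F\|^2\le\|F\|^2-\|\rho*F\|^2$.

Now $f^*(x)=\int\rho(u)e^{-u}f(xe^{-u})du$. The analogue of $F$ for $f^*$ is $\int\rho(u)(1+o(1))F(t-u)du$, with a remainder uniform in $t$ and $u$. Similarly $V(f^*)=E[1/w(X_1e^U)]$. It follows that

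$$B(f^*)=\|\rho*F\|^2+o(1),\qquad V(f^*)=(1+o(1))V(f),\qquad\sup f^*\le e^\delta\sup f.\tag{A.5}$$

The integrated squared bias is therefore at most $h^{2\beta}\{(1+\epsilon)^2\Delta+o(1)\}$, where $\Delta=(B(f)-B(f^*))_+$.

**5) Variance**

We have

$$\operatorname{Var}\tilde f(x)\le\frac{W(x)}{mxs},\qquad W(x)=\int\Psi_s(y)^2e^{-sy}f(xe^{sy})dy.$$

With $D=\{x:hw(x)>\delta^2x\}$,

$$\frac1{xs}\le(1+o(1))\Big(\frac1{hw(x)}+\frac{\ell^2}x1_D(x)\Big).$$

Apply the first bound in (A.3) to $e^tf(e^t)/w(e^t)$. This gives $\int W/w\le(Q+\epsilon+o(1))V(f)$. The same bound applied to $e^tf(e^t)$ gives $\int W\le C$. Also $W\le C\sup f$.

Since $m/n\to1$, we conclude that for every measurable $S\subset(0,\infty)$,

$$E\int_S(\tilde f-f)^2\le n^{-\alpha}\Big\{\frac{(Q+\epsilon)V(f)}\xi+(1+\epsilon)^2\xi^{2\beta}\Delta+o(1)\Big\}+\frac{C\ell^2}n\int_{S\cap D}\frac{W(x)}xdx.\tag{A.6}$$

**6) Data-driven coefficients**

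Take $S=[e^{-\ell^2},e^{\ell^2})$. The last term of (A.6) is then $O(\ell^4n^{\gamma-1})=o(n^{-\alpha})$. For $|t|\le\ell^2$ and large $n$, regularity of $w$ gives $s_0(t)^2\ge e^{-C\ell^2}\ge e^{-\ell^3}$. Moreover $I\le\ell$ and $Is^2\le1/2$. Thus $\tilde f1_S\in E_n$.

To control the right tail of $f$, integrate Taylor's formula on $[x,x+d]$ against a rescaled bounded kernel that reproduces polynomials of degree less than $\beta$ at $x$. This yields

$$f(x)\le C\big\{d^{-1}+d^{\beta-1/2}\|f^{(\beta)}\|_{L^2[x,x+d]}\big\}.$$

The choice $d=x^\nu$ gives, for large $x$,

$$f(x)\le Cx^{-\nu/2}.\tag{A.7}$$

Hence $\int_{S^c}f^2\le n^{2\gamma}e^{-\ell^2}+Ce^{-\nu\ell^2/2}=o(1/n)$.

Given the first $m$ observations, each coefficient of $\bar f$ is unbiased for $\int e_rf$ and has variance at most $\sup f/(n-m)$. Since $\dim E_n\le2\ell^8$,

$$E\|\bar f-f\|^2\le E\|\tilde f1_S-f\|^2+2\ell^9n^{\gamma-1}.$$

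The function $(\bar f-\hat c)_+$ is the $L^2$ projection of $\bar f$ on the convex set $\{g\ge0,\int g\le1\}$, which contains $f$. The mass added afterwards has norm at most $1/n$. So $n^\alpha MISE(\hat f,f)$ is bounded by the expression in braces in (A.6).

The estimator $\hat f$ does not depend on $\epsilon$ or $\xi$, and

$$\inf_{\xi>0}\{QV/\xi+\xi^{2\beta}\Delta\}=P_\beta V^\alpha\Delta^{1-\alpha}.\tag{A.8}$$

By Dini's theorem, minima over finite sets of values of $\xi$ approach this infimum uniformly for $(V,\Delta)\in[0,A]\times[0,L]$. Letting $\epsilon\to0$ proves the first statement. For fixed $f$, we have $\rho*F\to F$ in $L^2$. Then $B(f^*)\to B(f)$ by (A.5), which proves the second. ∎

### Proof of Proposition 2

Write $\Phi(f)=V(f)^\alpha(L-B(f))_+^{1-\alpha}$. Let $f^\circ$ satisfy the constraints strictly. Since $V$ is linear and $B$ is convex,

$$\Phi((1-\kappa)f+\kappa f^\circ)\ge(1-\kappa)\Phi(f),\qquad0<\kappa<1.\tag{A.9}$$

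**1) Upper bound**

Proposition 1 and (A.5) give $n^\alpha MISE(\hat f,f)\le P_\beta\Phi(f^*)+o(1)$ uniformly on $\mathcal F$. By (A.5), $f^*$ satisfies the constraints up to $o(1)$. Thus $(1-\kappa)f^*+\kappa f^\circ\in\mathcal F$ for large $n$. Apply (A.9) and let $\kappa\to0$.

**2) A prior distribution**

By (A.9), it remains to prove $\liminf n^\alpha R_n(\mathcal F)\ge P_\beta\Phi(f_0)$ for each $f_0$ satisfying the constraints strictly. We localise on small intervals, in the spirit of GOLUBEV and NUSSBAUM (1990), and use the van Trees inequality as in BELITSER and LEVIT (1995).

Fix $0<\epsilon<1$ and $0<\Delta<L-B(f_0)$. Choose finitely many disjoint intervals $I_k=[a_k,a_k+d_k]\subset(0,\infty)$ such that $m_k=\min_{I_k}f_0>0$ and, with $w_k=\max_{I_k}w$,

$$V'=\sum_km_kd_k/w_k\ge(1-\epsilon)V(f_0).$$

Take smooth $0\le\chi_k\le1$, supported inside $I_k$, with $\int\chi_k\ge(1-\epsilon)d_k$. Define $h$ by

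$$h^{2\beta+1}=\frac{\beta V'}{\pi(\beta+1)(2\beta+1)n\Delta}.$$

Put $\omega_{kj}=\pi j/d_k$ and $t_{kj}=hw_k\omega_{kj}$. Keep the $O(1/h)$ pairs $(k,j)$ with $\epsilon\le t_{kj}<1$, and set

$$e_{kj}(x)=\sqrt{2/d_k}\cos(\omega_{kj}(x-a_k))1_{I_k}(x),$$

$$\phi_{kj}(x)=\frac{\sqrt{2/d_k}}{\omega_{kj}}\,\frac d{dx}\big\{\chi_k(x)\sin(\omega_{kj}(x-a_k))\big\}.$$

The $e_{kj}$ are orthonormal, $\int\phi_{kj}=0$, and $\phi_{kj}=\chi_ke_{kj}+O(h)$ uniformly. Leibniz's rule and the orthogonality of the sine and cosine systems give

$$B(\phi_{kj})\le(1+o(1))(t_{kj}/h)^{2\beta},\qquad B\Big(\sum c_{kj}\phi_{kj}\Big)\le Ch^{-2\beta}\sum c_{kj}^2.\tag{A.10}$$

Let $\zeta_{kj}$ be independent, with a common smooth compactly supported density of mean zero, variance one and Fisher information at most $1+\epsilon$. A smoothly truncated and rescaled normal density will do. Define

$$f_\theta=f_0+\sum\theta_{kj}\phi_{kj},\qquad\theta_{kj}=\sigma_{kj}\zeta_{kj},\qquad\sigma_{kj}^2=\frac{m_k}n(t_{kj}^{-\beta}-1).$$

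Throughout the support of the prior,

$$\sup|f_\theta-f_0|\le Cn^{-1/2}h^{-1}\to0,\qquad\|f_\theta-f_0\|^2\le C/(nh).$$

For large $n$, each $f_\theta$ is therefore a density with $V(f_\theta)\le A$ and $\sup f_\theta\le M$.

By (A.10) and Riemann summation,

$$EB(f_\theta)-B(f_0)\le(1+o(1))\frac{V'}{\pi nh^{2\beta+1}}\int_0^1(t^\beta-t^{2\beta})dt=\Delta+o(1).$$

The Gram matrix of the $\phi_{kj}$ for the quadratic form $B$ has operator norm $O(h^{-2\beta})$ and dimension $O(1/h)$. The part of $B(f_\theta)$ that is linear in $\theta$ thus has variance $O(n^{-1}h^{-2\beta})=O(h)$. The quadratic part has variance $O(n^{-2}h^{-4\beta-1})=O(h)$. Chebyshev's inequality gives $P(f_\theta\notin\mathcal F)\to0$.

**3) Bayes risk**

Take any estimator, and project it on an $L^2$ ball centred at $f_0$, of squared radius $C/(nh)$, that contains every $f_\theta$. This does not increase its loss at any $f_\theta$, and makes that loss $O(1/(nh))$. Hence $R_n(\mathcal F)$ is at least the Bayes risk minus $o(1/(nh))$.

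The van Trees inequality (GILL and LEVIT (1995)) applies to a regular one-parameter model with a smooth prior density vanishing at its endpoints. It bounds the Bayes quadratic risk for $\psi(\theta)$ below by $(E\psi')^2/(E\mathcal I+\mathcal I_0)$. Here $\mathcal I$ and $\mathcal I_0$ are the Fisher informations of the sample and of the prior.

Apply it in the coordinate $\theta_{kj}$, conditionally on the others, to $\psi=\int f_\theta e_{kj}$. We have

$$\psi'\ge1-\epsilon-o(1),\qquad\mathcal I=n\int\frac{\phi_{kj}^2}{f_\theta}\le(1+o(1))\frac n{m_k},\qquad\mathcal I_0\le\frac{1+\epsilon}{\sigma_{kj}^2}.$$

By Bessel's inequality, the Bayes risk is at least $(1-\epsilon)^2(1+\epsilon)^{-1}-o(1)$ times

$$\sum_{k,j}\frac{m_k}n(1-t_{kj}^\beta)\sim\frac{V'}{\pi nh}\int_\epsilon^1(1-t^\beta)dt.$$

Our choice of $h$ gives $\beta V'/\{\pi(\beta+1)nh\}=P_\beta V'^\alpha\Delta^{1-\alpha}n^{-\alpha}$. Let $\epsilon\to0$ and $\Delta\to L-B(f_0)$. ∎

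### Proof of Proposition 3

The two inequalities use a variational argument of the type found in TERRELL (1990). We may assume $B(f)<\infty$. Then $f''$ is integrable at infinity. Since $f$ is integrable, $f'(\infty)=0$.

**1) RIG class**

The Cauchy–Schwarz inequality gives $|f'(x)|\le(B(f)/x)^{1/2}$. Averaging over $[x,x+1]$ then gives $\sup f\le1+2\sqrt{B(f)}$. The class $\{B(f)\le L\}$ therefore equals $\mathcal F(A,L,M)$ for all sufficiently large finite $A$ and $M$.

On $(0,1)$ we have $f_R=5(1-6x+8x^{3/2}-3x^2)$. Direct integration gives $\int f_R=1$, $V(f_R)=4$ and $B(f_R)=30$. Put $u=x^2f_R''=30(x^{3/2}-x^2)$ on $(0,1)$. Integrate by parts twice. The terms at zero vanish by the preceding bounds, so

$$\sqrt{30B(f)}\ge\int_0^1uf''=15f(1)+\int_0^1\Big(\frac{45}2x^{-1/2}-60\Big)f\ge\frac{45}2V(f)-60.$$

The last step uses that the bracket is negative for $x>1$.

Replacing $f(x)$ by $\kappa f(\kappa x)$ multiplies $V$ by $\kappa^{1/2}$ and $B$ by $\kappa^3$. Rescaling to $V=4$ proves the stated inequality and its equality case. Proposition 2 applies, and its supremum is

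$$\max_{0\le t\le L}\{4(t/30)^{1/6}\}^{4/5}(L-t)^{1/5}.$$

The maximum is attained at $t=2L/5$, which gives the constant.

For the last assertion, take the rescaling $f$ of $f_R$ with $B(f)=L$. At interior points of its support, Propositions 1 and 2 of SCAILLET (2004) give

$$\text{Bias}=\tfrac12xf''(x)b+o(b),\qquad\text{Var}=(1+o(1))\frac{f(x)}{2n\sqrt{\pi bx}}.$$

By the kernel bounds in step 3 above, these expansions need only that $f$ be bounded and twice continuously differentiable near $x$. Along a subsequence with $bn^{2/5}\to\xi\in[0,\infty]$, Fatou's lemma gives

$$\liminf n^{4/5}MISE(\hat f_{RIG},f)\ge\frac{\xi^2L}4+\frac{V(f)}{2\sqrt{\pi\xi}}.$$

Minimise over $\xi$ and insert $V(f)=4(L/30)^{1/6}$.

**2) IG class**

Now $f'(x)=O(x^{-5/2})$ and $f(x)=O(x^{-3/2})$ at infinity. The density $f_I$ is supported on $[1,\infty)$, where

$$u=x^6f_I''=30(x^2-12x+21x^{1/2}-10).$$

Direct integration gives $V(f_I)=2/21$ and $B(f_I)=45$. Since $u(1)=0$ and $u'(1)=15$,

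$$\sqrt{45B(f)}\ge\int_1^\infty uf''=15f(1)+\int_1^\infty\Big(60-\frac{315}2x^{-3/2}\Big)f\ge60-\frac{315}2V(f).$$

Here the bracket is negative for $x<1$. Rescaling multiplies $V$ by $\kappa^{3/2}$ and $B$ by $\kappa^{-1}$. Rescaling to $V=2/21$ proves $B(f)\ge L_0(V(f))$ and its equality case.

For the lower bound on the three risks, apply Proposition 2 with $M$ so large that the rescalings of $f_I$ with $V\le A$ are strictly below $M$. Its supremum is then $A^{4/5}(L-L_0(A))^{1/5}$.

For the upper bounds, (A.5) and the inequality just proved give $B(f^*)\ge L_0(A)-o(1)$ uniformly on $\mathcal F(A,L,\infty)$. Proposition 1 now settles the two risks over $\mathcal F(A,L,n^\gamma)$.

On $\mathcal F(A,L,\infty)$, use $\tilde f$ and (A.6) with $S=(0,\infty)$. For large $n$, the set $D=\{h\sqrt x>\delta^2\}$ lies in $[1,\infty)$. Since $\int W\le C$, the last term of (A.6) is $O(\ell^2/n)$. Choose $\xi$ to attain (A.8) with $V=A$ and $\Delta=L-L_0(A)$, and let $\epsilon\to0$. ∎

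### Proof of Proposition 4

**1) Peaks with two expected observations**

Let $g(z)=\frac{35}{32}(1-z^2)_+^3$. This density has $\int g^2=350/429$ and $\int(g'')^2=35$. Fix an integer $J$ and $\epsilon\in(0,1)$. For $|\theta|\le1$ and $r\in\{4,2^{-1},\dots,2^{-J}\}$, put

$$\mu(z)=\mu_{\theta,r}(z)=\frac2r\,g\Big(\frac{z-\theta}r\Big).$$

For $\eta>0$, let $f^\circ$ be the rescaling of $f_I$ with $V(f^\circ)=\eta$. It vanishes near zero. Set $u_n=\eta n^{-6/5}$, $z=(x-n^{-2/3})/u_n$, and

$$f_{\theta,r}(x)=(1-2/n)f^\circ(x)+(nu_n)^{-1}\mu(z).$$

These are densities, and uniformly in $\theta$,

$$\sup f_{\theta,r}=O(n^{1/5}),\qquad V(f_{\theta,r})\to2+\eta,\qquad B(f_{\theta,r})\to L_0(\eta)+140(\eta r)^{-5}.$$

Put $\check\mu(z)=nu_n\check f(x)$, and take norms in $L^2[-5,5]$. For large $n$,

$$E\|\check\mu-\mu\|^2\le\eta n^{4/5}MISE(\check f,f_{\theta,r}).$$

Since $\eta^5L_0(\eta)\to0$ as $\eta\to0$, the hypothesis lets us choose $\eta$ so that, for all large $n$ and all the above $(\theta,r)$,

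$$rE\|\check\mu-\mu\|^2\le C_1+\epsilon,\qquad C_1=2^{4/5}140^{1/5}C_0.$$

The number of observations in the peak is binomial with parameters $n$ and $2/n$. Its probabilities $p_k$ tend to $e^{-2}2^k/k!$. Given that it equals $k$, the positions $Z_1,\dots,Z_k$ are independent with density $\mu/2$. Given also these positions, the law of the sample does not depend on $(\theta,r)$. The conditional mean $\Gamma_k(Z_1,\dots,Z_k)$ of $\check\mu$ is therefore the same function for all $(\theta,r)$. Jensen's inequality gives

$$\sum_{k=0}^2p_k\,rE\|\Gamma_k-\mu\|^2\le C_1+\epsilon.\tag{A.11}$$

We regard each of $\Gamma_0,\Gamma_1,\Gamma_2$ as a function of two independent positions, by adding unused arguments.

**2) Averaging over the width**

For $(\theta,r)=(0,4)$, the density $\mu/2$ is bounded below on $[-2,2]$. So (A.11) implies

$$\iint_{[-2,2]^2}\|\Gamma_k(z_1,z_2)\|^2dz_1dz_2\le C,\qquad k=0,1,2,$$

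with $C$ independent of $J,\epsilon,\eta$ and $n$.

For $r=r_j=2^{-j}$, we have $\|\mu\|=Cr_j^{-1/2}$ and

$$\int_{-1}^1\mu(z_1)\mu(z_2)d\theta\le Cr_j^{-1}1_{D_j}(z_1,z_2),$$

where $D_j=\{(z_1,z_2)\in[-2,2]^2:|z_1-z_2|\le2r_j\}$. The area of $D_j\cap D_{j'}$ is at most $C\min(r_j,r_{j'})$.

Average uniformly over $\theta\in[-1,1]$ and $j\in\{1,\dots,J\}$. By the Cauchy–Schwarz inequality, the average of $r_jE|\langle\Gamma_k,\mu\rangle|$ is at most

$$\frac CJ\iint\|\Gamma_k\|\sum_jr_j^{-1/2}1_{D_j}\le\frac CJ\Big(\sum_{j,j'}2^{-|j-j'|/2}\Big)^{1/2}\le CJ^{-1/2}.$$

Finally,

$$r\|\Gamma_k-\mu\|^2\ge4\int g^2-2r\langle\Gamma_k,\mu\rangle.$$

Averaging (A.11) and letting $n\to\infty$ gives

$$C_1+\epsilon\ge5e^{-2}\Big(4\cdot\frac{350}{429}-CJ^{-1/2}\Big).$$

Letting $J\to\infty$ and $\epsilon\to0$ yields the bound on $C_0$. ∎

## REFERENCES

- Belitser, E. and B. Levit (1995): "On Minimax Filtering over Ellipsoids", *Math. Methods Statist.*, **4**, 259-273.
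- Bertin, K. and N. Klutchnikoff (2011): "Minimax Properties of Beta Kernel Estimators", *J. Statist. Plann. Inference*, **141**, 2287-2297.
- Brown, L., M. Low and L. Zhao (1997): "Superefficiency in Nonparametric Function Estimation", *Ann. Statist.*, **25**, 2607-2625.
- Chen, S. X. (2000): "Probability Density Function Estimation Using Gamma Kernels", *Ann. Inst. Stat. Math.*, **52**, 471-480.
- Efroimovich, S. and M. Pinsker (1982): "Estimation of Square-Integrable Probability Density of a Random Variable", *Probl. Inf. Transm.*, **18**, 175-189.
- Gill, R. and B. Levit (1995): "Applications of the van Trees Inequality: A Bayesian Cramér-Rao Bound", *Bernoulli*, **1**, 59-79.
- Glad, I., N. Hjort and N. Ushakov (2003): "Correction of Density Estimators That Are Not Densities", *Scand. J. Statist.*, **30**, 415-427.
- Golubev, G. (1992): "Nonparametric Estimation of Smooth Probability Densities in $L_2$", *Probl. Inf. Transm.*, **28**, 44-54.
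- Golubev, G. and M. Nussbaum (1990): "A Risk Bound in Sobolev Class Regression", *Ann. Statist.*, **18**, 758-778.
- Hirukawa, M. and M. Sakudo (2014): "Nonnegative Bias Reduction Methods for Density Estimation Using Asymmetric Kernels", *Comput. Statist. Data Anal.*, **75**, 112-123.
- Igarashi, G. and Y. Kakizawa (2014): "Re-formulation of the Inverse Gaussian, Reciprocal Inverse Gaussian, and Birnbaum-Saunders Kernel Estimators", *Statist. Probab. Lett.*, **84**, 235-246.
- Igarashi, G. and Y. Kakizawa (2020): "Higher-Order Bias Corrections for Kernel Type Density Estimators on the Unit or Semi-Infinite Interval", *J. Nonparametr. Stat.*, **32**, 617-647.
- Ouimet, F. (2026): "Minimax Properties of Gamma Kernel Density Estimators under $L^p$ Loss and $\beta$-Hölder Smoothness of the Target", arXiv:2602.10103.
- Pinsker, M. (1980): "Optimal Filtering of Square-Integrable Signals in Gaussian Noise", *Probl. Inf. Transm.*, **16**, 120-133.
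- Rigollet, P. and A. Tsybakov (2007): "Linear and Convex Aggregation of Density Estimators", *Math. Methods Statist.*, **16**, 260-280.
- Scaillet, O. (2004): "Density Estimation Using Inverse and Reciprocal Inverse Gaussian Kernels", *J. Nonparametr. Stat.*, **16**, 217-226.
- Schipper, M. (1996): "Optimal Rates and Constants in $L_2$-Minimax Estimation of Probability Density Functions", *Math. Methods Statist.*, **5**, 253-274.
- Schucany, W. and J. Sommers (1977): "Improvement of Kernel Type Density Estimators", *J. Amer. Statist. Assoc.*, **72**, 420-423.
- Terrell, G. (1990): "The Maximal Smoothing Principle in Density Estimation", *J. Amer. Statist. Assoc.*, **85**, 470-477.
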